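# A Sharp Vigilance Threshold for Worst-Case Category Proliferation in the Stable Learning of Binary Patterns

Claude

*Autonomous unpublished manuscript*

An adaptive resonance (ART) network stays stable by only deleting features from its templates, and stays plastic by committing new nodes. This article asks how many nodes such learning must cost, whatever the learning rule. Inputs are binary patterns in which $M$ of $2M$ features are active. Each input contains one of $k$ unknown prototypes and at most $\varepsilon M$ noise features. The members of a category must share at least $\rho M$ features, where $\varepsilon\le 1-\rho$. The worst-case number of nodes has a sharp threshold at $k\varepsilon=1-\rho$. If $k\varepsilon<1-\rho$, an ART network with anchored templates needs a number of nodes that is independent of $M$ and of the number of inputs. By contrast, ART 1 with $\rho>\frac12$ can commit exponentially many nodes when $k=2$. If $k\varepsilon>1-\rho$ and $M$ is large, every deterministic learner needs at least $\exp(c\sqrt{\ln M/\ln\ln M})$ nodes. For deterministic machines that may erase and relearn, the same lower bound holds for the number of nodes multiplied by the number of times a memory trace may switch. Randomized learners have the same threshold, with a weaker lower bound. Finally, if $k=2$ and $\varepsilon<1-\rho$, or if $(1+\sqrt{k-1})\varepsilon<1-\rho$, a learner with unrestricted computing time needs at most $\exp(C\sqrt{\ln M})$ nodes. In these cases the optimal code size beyond the threshold is $\exp((\ln M)^{1/2+o(1)})$.

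## 1. INTRODUCTION: STABILITY, PLASTICITY, AND THE SIZE OF A RECOGNITION CODE

Carpenter and Grossberg [1] asked how a recognition system can meet three requirements at once. It should learn new events, retain what it has learned, and do both economically in a complex environment. We first review what is known about these requirements and then summarize our results.

### A. *Stability and Plasticity*

The ART 1 network of [1] represents a category by the features common to its members. A vigilance parameter $\rho$ prevents this template from becoming too small, and an input that fits no category commits a new node. Learning then stabilizes on every list of binary patterns. Later work studied how many list presentations this takes [2, 3].

### B. *Complexity*

These theorems do not show that the learned code is compact. A machine that gives each distinct input its own node is also stable and plastic. The tendency of ART networks to commit too many nodes is called *category proliferation*. It has been known since the work of Moore [4], and it has motivated complement coding [5], Gaussian categories [6], and other designs surveyed in [7]. The question behind these designs is whether proliferation is a defect of particular networks or a necessary cost of stable learning.

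To make the question precise, we suppose that a compact code exists. The inputs are noisy versions of $k$ prototypes, with noise level $\varepsilon\le1-\rho$. An observer who knew the prototypes would need only $k$ nodes.

### C. *The Vigilance Threshold*

The answer depends on the ratio of the mismatch that vigilance tolerates to the noise in one input,

$$\lambda=\frac{1-\rho}{\varepsilon}. \tag{1}$$

Table 1 gives bounds on the worst-case number of nodes used by the best deterministic stable learner. Here $M$ is the number of active features in an input and is large. The positive constants $c$ and $C$ depend only on $k$, $\varepsilon$, and $\rho$.

**TABLE 1. Optimal Code Size for $k\ge2$ Prototypes**

| Condition | Number of nodes | Theorem |
|---|---|---|
| $2k-1\le\lambda$ | at most $k$ | 2 |
| $k<\lambda$ | bounded independently of $M$ | 2 |
| $k>\lambda$ | at least $\exp(c\sqrt{\ln M/\ln\ln M})$ | 3 |
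| $\lambda>1$, and $k=2$ or $k<1+(\lambda-1)^2$ | at most $\exp(C\sqrt{\ln M})$ | 5 |

When $k<\lambda$, proliferation can be cured by a simple change of architecture. When $k>\lambda$, no change of architecture cures it. A deterministic machine can then save nodes only by repeatedly relearning what it has erased, and Theorem 3 quantifies this exchange.

### D. *Related Problems and Methods*

The deterministic online set cover algorithm of Alon *et al.* [8] gives $O(kM^2)$ nodes for all $\lambda\ge1$, with inputs as elements and possible prototypes as sets. We know of no better earlier upper bound for this problem, and of no earlier lower bound that applies to all learners. Lower bounds are known for other problems of online grouping, including clustering into unit cubes [9], incremental recovery of clusters [10], and online graph partitioning [11]. Impossibility theorems for continual learning [12, 13] concern memory or computing time. Our lower bounds allow unlimited amounts of both.

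Several ingredients of the proofs come from earlier work. The anchored network extends the leader algorithm [14]. The hidden prototypes of Theorem 3 are built from slabs in a high-dimensional grid, as in the induced matching construction of Fischer *et al.* [15]. Theorem 4 uses repeated merging of blocks, as in [11]. Theorem 5 combines a sampling argument related to dependent random choice [16] with an entropy potential of the kind used in cut-matching games and semidefinite programming [17, 18].

Section 2 defines the model. Section 3 shows how ART 1 proliferates, and Section 4 removes this proliferation below the threshold. Sections 5–7 analyze the other side of the threshold.

## 2. SUMMARY OF THE MODEL

The parameters $k\ge2$, $0<\rho<1$, and $0<\varepsilon\le1-\rho$ are fixed throughout. The phrase "for large $M$" refers to a bound that depends on them.

*Input Patterns*

There are $2M$ features. An *input* is a set $I$ of exactly $M$ features. This normalization holds under complement coding [5], where each of $M$ bits activates either its *on* feature or its *off* feature. Our upper bounds hold for all inputs of size $M$. Our lower bounds use only complement coded inputs.

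*Prototypes*

A finite list of inputs is a $(k,\varepsilon)$-*list* if there are feature sets $P_1,\dots,P_k$ such that

$$|P_i|\ge(1-\varepsilon)M\quad\text{for all } i, \qquad\text{and every input contains some } P_i. \tag{2}$$

The noise features and the order of presentation are arbitrary.

*Stable Learners*

A *stable learner* is a deterministic rule that, on each trial, codes the current input by an old node or a new node. It may use $M,k,\varepsilon,\rho$ and all earlier inputs, but it is not told the prototypes. On every $(k,\varepsilon)$-list it must obey the

$$\textit{Vigilance Condition}\qquad \Big|\bigcap\{I:\ I \text{ has been coded by node } j\}\Big|\ge\rho M\quad\text{for every committed node } j. \tag{3}$$

A repeated input may be coded by different nodes on different trials.

ART 1 with fast learning and enough nodes is a stable learner, by the Reset Rule and Corollary 2 of [1]. So is any variant that changes the order of search, adds matching tests, or raises vigilance during a search.

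Let $N(M)$ be the least $N$ such that some stable learner commits at most $N$ nodes on every $(k,\varepsilon)$-list.

## 3. CODE PROLIFERATION IN ART 1

Two prototypes with arbitrarily little noise are enough to make ART 1 proliferate. The example resembles the planar example against greedy clustering in [9].

**THEOREM 1 (Proliferation with two prototypes).** *Consider ART 1 under the hypotheses of* [1, Sect. 18], *with $\rho>\frac12$, a fixed parameter $L>1$, and an unlimited supply of nodes. For large $M$, depending also on $L$, there is a $(2,\varepsilon)$-list on which it commits $2^{\lfloor\varepsilon M\rfloor}$ nodes.*

*Proof.* Let $g=\lfloor\varepsilon M\rfloor$ and $f=M-\lceil\rho M\rceil$. Both are less than $M/2$. For each word $w\in\{0,1\}^g$ in turn, present the complement codes of

$$a_w=(w,\,0^f,\,0^{M-g-f})\qquad\text{and then}\qquad b_w=(w,\,1^f,\,0^{M-g-f}).$$

This is a $(2,\varepsilon)$-list.

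Suppose that each earlier pair has committed one node, with template $a_{w'}\cap b_{w'}$. Such a template has exactly $\lceil\rho M\rceil$ features, and at least one of them is absent from both $a_w$ and $b_w$. It therefore fails the vigilance test for both inputs. Hence $a_w$ commits a new node.

This node passes the vigilance test for $b_w$. By the Order Function and the Direct Access Inequality [1, Eqs. (80) and (54)], it is searched before every uncommitted node if

$$\frac{\lceil\rho M\rceil}{L-1+M}\ge\frac{M}{L-1+2M}.$$

This holds for large $M$ because $\rho>\frac12$. The template becomes $a_w\cap b_w$, and the induction continues. ∎

## 4. ANCHORED TEMPLATES: COMPACT CODES BELOW THE THRESHOLD

In the example, one input of the wrong kind exhausts the whole tolerance of a template, and noise is frozen into what remains. The following network limits the damage that any one prototype can do.

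Fix an integer $m\ge1$. Each node $j$ has a permanent feature set $Q_j$, called its *anchor*, and a template $V_j$ that initially equals $Q_j$.

*Anchor Rule*

Node $j$ *accepts* $I$ if it passes both the anchor test and the vigilance test:

$$|Q_j\setminus I|\le\frac{\varepsilon M}{m},\qquad |V_j\cap I|\ge\rho M. \tag{4}$$

The oldest accepting node codes $I$, and its template becomes $V_j\cap I$.

*Recruitment Rule*

If no node accepts $I$, then $I$ is called a *founder*. A node with anchor $I$ is created and codes $I$. Then a node with anchor $Q_j\cap I$ is created for every node $j$ that existed before the trial and satisfies

$$|Q_j\setminus I|>\frac{\varepsilon M}{m},\qquad |Q_j\cap I|\ge(1-\varepsilon)M. \tag{5}$$

Every template has at least $\rho M$ features and is contained in all the inputs that its node has coded. Thus (3) holds.

The next theorem allows any number $K$ of prototypes. It restricts only how many lie close together.

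**THEOREM 2 (Compact stable coding).** *Consider a $(K,\varepsilon)$-list. Suppose that for each of its prototypes $P$, at most $k$ prototypes $P'$, including $P$, satisfy $|P\setminus P'|\le2\varepsilon M$. If*

$$k+\frac{k-1}{m}\le\lambda, \tag{6}$$

*then the anchored network creates at most $K(ek)^m$ nodes. It creates at most $(ek)^m$ nodes if $K=k$, and at most $K$ nodes if $m=1$. A repeated input is always coded by the node that first coded it.*

*Proof.* Assign each input to one prototype that it contains.

(i) *A node whose anchor contains a prototype accepts every input that passes its anchor test.* Suppose that $P\subseteq Q_j$, and that an input $I\supseteq P'$ passes the anchor test at $j$. Then

$$|P\setminus P'|\le|Q_j\setminus I|+|I\setminus P'|\le\Big(1+\frac1m\Big)\varepsilon M. \tag{7}$$

At most $k-1$ prototypes other than $P$ satisfy this bound. Let $P^*$ be their intersection with $P$. By (6),

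$$|P^*|\ge(1-\varepsilon)M-(k-1)\Big(1+\frac1m\Big)\varepsilon M\ge\rho M.$$

The set $P^*$ lies in $Q_j$ and in every input that passes the anchor test. Hence it always lies in $V_j$, and each such input passes the vigilance test.

(ii) *At most $m$ founders are assigned to each prototype $P$.* Call these founders $I_1,I_2,\dots$. We claim that a node with anchor $I_1\cap\dots\cap I_r$ exists after $I_r$ is presented. This is clear for $r=1$.

That anchor contains $P$, and its node does not accept the founder $I_{r+1}$. By (i), $I_{r+1}$ fails the anchor test there. Since $I_{r+1}$ also contains $P$, both conditions in (5) hold, and the claim follows for $r+1$.

The first of these anchors has $M$ features. Each step removes more than $\varepsilon M/m$ features, and at least $(1-\varepsilon)M$ remain. There are therefore fewer than $m$ steps.

(iii) *Counting the nodes.* Each anchor is the intersection of the set of founders used to construct it. Different nodes have different sets, since a node is determined by its last founder and the node, if any, from which it was derived. By (5) and the count just given, each set has at most $m$ members.

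If founders $I\supseteq P$ and $I'\supseteq P'$ belong to the same set, then $|I\setminus I'|\le\varepsilon M$, and so $|P\setminus P'|\le2\varepsilon M$. Thus the sets that include a founder assigned to $P$ are drawn from at most $km$ founders. Their number is at most

$$\sum_{r=1}^m\binom{km}{r}\le(ek)^m.$$

Summing over $P$ gives the first bound. If $K=k$, there are at most $km$ founders altogether, which gives the second. If $m=1$, there is one node per founder, which gives the third.

(iv) *No input is recoded.* Once node $j$ codes $I$, its template remains a subset of $I$ with at least $\rho M$ features, so $j$ always accepts $I$. The older nodes rejected $I$. They continue to do so, because anchors are fixed and templates only shrink. ∎

## 5. THE EXCHANGE BETWEEN NODES AND RELEARNING ABOVE THE THRESHOLD

We now allow machines that are not stable. A *template machine* has $N$ nodes, each with a template, which is an arbitrary set of features. On each trial it may rewrite its templates by any deterministic rule, using any auxiliary memory.

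The machine is *plastic* if, at the end of every trial of a $(k,\varepsilon)$-list, some template $V$ satisfies

$$V\subseteq I,\qquad|V|\ge\rho M, \tag{8}$$

where $I$ is the current input. Nothing is required about earlier inputs.

There is one binary *memory trace* for each node and feature. The trace *switches* when that feature enters or leaves that node's template.

A stable learner is a plastic machine in which every trace switches at most once. To see this, give each uncommitted node the template of all $2M$ features, and give each committed node the intersection in (3).

**THEOREM 3 (Stability–plasticity–complexity inequality).** *Suppose that $k>\lambda$. There is a constant $c>0$ such that the following holds for large $M$. If a plastic template machine has $N$ nodes, and no trace switches more than $S\ge1$ times on any $(k,\varepsilon)$-list, then*

$$NS\ge\exp\Big(c\sqrt{\ln M/\ln\ln M}\Big). \tag{9}$$

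The proof places the features in a high-dimensional cube. There is always a small ball that meets all the templates that could match an input, and the next input omits one feature of each from that ball. A random projection then shows that all these inputs come from just $k$ prototypes.

We use two published inequalities. The first is due to Maurey [19, Corollary 4 and the proof of Lemma 4]. For measurable $A\subseteq[0,1]^d$ and Euclidean distance,

$$\int_{[0,1]^d}\exp\big(\operatorname{dist}(z,A)^2\big)\,dz\le\frac1{\operatorname{vol}A}. \tag{10}$$

The second is due to Hoeffding [20]. If $u$ is uniform on $\{-1,1\}^d$, $\|y\|\le R$, and $s>0$, then

$$\Pr\big(|\langle u,y\rangle|>s\big)\le2\exp\big(-s^2/(2R^2)\big). \tag{11}$$

*Proof.* (i) *Parameters.* Since $k\varepsilon>1-\rho$, we may choose $\nu$ and then $\alpha$ with

$$1-\rho<\nu<\min\{1,k\varepsilon\},\qquad\alpha=\tfrac12(\nu+\rho-1)>0. \tag{12}$$

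Let $G$ be a normal random variable with mean $0$ and variance $1/12$. Partition the real line into intervals $J_1,\dots,J_k$, each containing $G$ with probability $1/k$. Write $J_i^\beta$ for the closed $\beta$-neighborhood of $J_i$. Since $\nu/k<\varepsilon$, there are constants $\beta,\gamma>0$ such that

$$\nu\Pr(G\in J_i^\beta)<\varepsilon-\gamma\qquad(i=1,\dots,k). \tag{13}$$

Let $d$ be the largest integer with $d^d\le\sqrt M$, so that $d\sim\ln M/(2\ln\ln M)$. Set

$$\Lambda=\big\lfloor\exp(\beta\sqrt d/4)\big\rfloor,\qquad R=1+\sqrt{\ln(\Lambda/\alpha)}. \tag{14}$$

For large $M$ we have $R^2\le\beta\sqrt d/2$ and $\Lambda+\sqrt M\le\alpha M$. It suffices to prove $NS\ge\Lambda$, so we may assume that $N\le\Lambda$.

(ii) *Placing the features.* Divide $[0,1]^d$ into $d^d$ cubical cells of side $1/d$. Assign $\lfloor\nu M/d^d\rfloor$ distinct on features to each cell, and let $W$ be the set of assigned features. Then

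$$\nu M-\sqrt M\le|W|\le\nu M.$$

For $x\in W$, let $\bar x$ be the center of its cell. For $E\subseteq W$, let $I(E)$ be the input obtained from the set of all on features by replacing each member of $E$ with its off feature.

(iii) *Constructing the list.* The list has $2M\Lambda$ trials. Extend the machine's rule arbitrarily to lists that are not $(k,\varepsilon)$-lists, so that the construction is defined in advance of step (iv).

Before a trial, call a template *live* if it has at least $\rho M$ features, of which at most $\Lambda$ are off features. The number of its features in $W$ is then at least

$$\rho M-\Lambda-(M-|W|)\ge\alpha M.$$

For each live template $V_j$, let $A_j$ be the union of the closed cells that contain one of its features. Then $\operatorname{vol}A_j\ge\alpha$. Summing (10) over the live templates shows that some point $z$ of the cube satisfies

$$\sum_j\exp\big(\operatorname{dist}(z,A_j)^2\big)\le\Lambda/\alpha.$$

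A cell has diameter at most $1$. Hence every live template contains a feature $x_j\in W$ with $\|\bar x_j-z\|\le R$. Let $E$ be the set of these features, so that $|E|\le\Lambda$, and present $I(E)$. If there is no live template, take $E=\emptyset$ and any $z$.

None of the templates held before this trial satisfies (8). A live template contains a member of $E$. Any other template of size at least $\rho M$ has more off features than $I(E)$ does.

Write $z_t$ and $E_t$ for the point and the set chosen on trial $t$.

(iv) *The list is a $(k,\varepsilon)$-list.* For $u\in\{-1,1\}^d$, define

$$h_u(z)=\frac1{\sqrt d}\sum_{l=1}^du_l\Big(z_l-\frac12\Big),\qquad D_i=\{x\in W:\ h_u(\bar x)\in J_i^\beta\}.$$

If $z$ is uniform in the cube, $h_u(z)$ converges in distribution to $G$ by the central limit theorem. Moving $z$ to the center of its cell changes $h_u$ by at most $d^{-1/2}$. By symmetry, the resulting distribution does not depend on $u$. Thus (13) gives, for large $M$ and all $u$ and $i$,

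$$|D_i|\le(\varepsilon-\gamma)M. \tag{15}$$

Let $Z$ be the set of features $x$ such that, on some trial $t$,

$$x\in E_t\quad\text{and}\quad|h_u(\bar x)-h_u(z_t)|>\beta.$$

The list was constructed without reference to $u$. If $u$ is chosen uniformly at random, (11) and (14) therefore give

$$\mathbb E|Z|\le2M\Lambda\cdot\Lambda\cdot2\exp\Big(-\frac{\beta^2d}{2R^2}\Big)\le4M\exp\Big(-\frac{\beta\sqrt d}2\Big)\le\gamma M$$

for large $M$. Fix $u$ with $|Z|\le\gamma M$, and let $P_i$ consist of the on features outside $D_i\cup Z$. By (15), $|P_i|\ge(1-\varepsilon)M$.

On trial $t$, the number $h_u(z_t)$ lies in some $J_i$. Then $E_t\subseteq D_i\cup Z$, so $I(E_t)\supseteq P_i$. This proves (2).

(v) *Counting switches.* By (iv), the machine must satisfy (8) at the end of every trial. By (iii), it must switch at least one trace on every trial to do so. There are $2M\Lambda$ trials and $2MN$ traces. Hence $2MNS\ge2M\Lambda$, and (9) follows. ∎

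The list in this proof has only $M^{1+o(1)}$ inputs, and each differs from a single fixed pattern in only $M^{o(1)}$ bits.

## 6. RANDOM CHOICES DO NOT MOVE THE THRESHOLD

The list in Theorem 3 depends on the machine. A learner that makes private random choices might therefore hope to escape it. Define a *randomized stable learner* to be a probability distribution over stable learners. The next theorem uses a list that is fixed before the random choices are made.

**THEOREM 4 (Randomized learners).** *Suppose that $k>\lambda$. There is a constant $c>0$ such that, for large $M$, every randomized stable learner has a $(k,\varepsilon)$-list on which its expected number of committed nodes is at least $c\ln M/\ln\ln M$.*

*Proof.* Take $\nu$ and $\alpha$ from (12). Let $b=\lceil(\ln M)^2\rceil$, and let $n$ be the largest integer with $b^n\le\sqrt M$. Then $n\sim\ln M/(4\ln\ln M)$. Choose a set $W$ of on features whose size is the largest multiple of $kb^n$ not exceeding $\nu M$. Define $I(E)$ as before.

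Begin with the partition of $W$ into singleton blocks. In each of $n$ rounds, merge the current blocks in uniformly random groups of $b$, and present $I(E)$ for every new block $E$.

Divide the final blocks into $k$ equal classes. The on features outside any one class form a prototype of size at least $(1-\nu/k)M$. Every list produced in this way is therefore a $(k,\varepsilon)$-list.

Fix a deterministic stable learner, with the intersections in (3) as its templates. A committed template has at most $\sqrt M$ off features. For large $M$, it therefore contains at least a fraction $\alpha$ of $W$.

Condition on the history before a round. Each new block is the union of $b$ old blocks sampled without replacement. By Hoeffding's inequality for such samples [20, Theorems 1 and 4], a given template contains less than a fraction $\alpha/2$ of a given new block with probability at most $\exp(-\alpha^2b/2)$.

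Since $n^2M\exp(-\alpha^2b/2)\to0$, one of the following holds with probability at least $\frac12$:

- More than $n$ nodes are committed.
- At the start of every round, every committed template contains at least a fraction $\alpha/2$ of every block of that round.

In the second case, consider a round in which no node is committed. Its blocks are disjoint, so each input $I(E)$ deletes at least $\alpha|E|/2$ features from the template that codes it. The round deletes at least $\alpha\nu M/4$ features in all. A committed template can lose at most $M$ features. If $N$ nodes are committed altogether, it follows that

$$n\le N+\frac{4N}{\alpha\nu}.$$

Thus every deterministic stable learner commits at least a constant multiple of $n$ nodes in expectation over the random list. Averaging over the learner's random choices gives one fixed list with the same bound. ∎

## 7. THE RATE OF PROLIFERATION

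We next show that the square root in (9) is the correct power of $\ln M$, both for two prototypes and, for every $k$, in an interval of vigilance values adjoining the threshold. The learner constructed here is not a neural network, and we place no limit on its computing time.

**THEOREM 5 (Upper bound on code size).** *Suppose that $\lambda>1$, and that either $k=2$ or $1+\sqrt{k-1}<\lambda$. There is a constant $C$ such that, for large $M$,*

$$N(M)\le\exp\big(C\sqrt{\ln M}\big).$$

The proof rests on a lemma about constraints that involve two feature sets at a time. Fix an integer $q\ge1$ and a number $\sigma$ with $\rho<\sigma\le1$. A *pair system* $H$ is a list of pairs of feature sets $(A_1,B_1),\dots,(A_q,B_q)$ such that

$$|A_1\cup\dots\cup A_q|\ge\sigma M,\qquad|B_a|\ge\sigma M\quad(a=1,\dots,q). \tag{16}$$

It *fits* an input $I$ if, for every $a$, either $A_a\subseteq I$ or $B_a\subseteq I$.

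**LEMMA 1.** *There is a deterministic learner with the following property. On every list whose inputs are all fitted by one unknown pair system, it obeys* (3) *and, for large $M$, commits at most $\exp(C'\sqrt{\ln M})$ nodes. The constant $C'$ depends only on $q$ and $\sigma-\rho$.*

For a real positive semidefinite matrix $X$ of trace one, write $\operatorname{Ent}X=-\operatorname{tr}(X\ln X)$. This entropy lies between $0$ and the logarithm of the dimension. We use the matrix form of Pinsker's inequality [21, Theorem 5.38]: for two such matrices,

$$\operatorname{tr}X(\ln X-\ln Y)\ge\tfrac12\|X-Y\|_1^2,$$

where $\|\cdot\|_1$ is the trace norm. Apply it to $X$ and to $X'$, each with $Y=(X+X')/2$, and average. This gives

$$\operatorname{Ent}\frac{X+X'}2\ge\frac{\operatorname{Ent}X+\operatorname{Ent}X'}2+\frac18\|X-X'\|_1^2. \tag{17}$$

*Proof of Lemma* 1. Set

$$\delta=\frac{\sigma-\rho}2,\quad g=\Big\lceil\frac2\delta\Big\rceil,\quad r=\big\lceil\sqrt{\ln M}\,\big\rceil,\quad t=g^2r,\quad p=2^{-g^2-1}(2M)^{-2/r}. \tag{18}$$

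Both $t$ and $\ln(1/p)$ are $O(\sqrt{\ln M})$.

Say that $H$ *cuts* an ordered pair of features $(x,y)$ if $x\in A_a$ and $y\in B_a$ for some $a$. We allow $x=y$. If $H$ fits $I$, it cuts no pair whose members are both absent from $I$.

Using indicator vectors on two copies of the feature set, define

$$v_a=\frac{(\mathbf 1_{A_a},\mathbf 1_{B_a})}{\sqrt{|A_a|+|B_a|}},\qquad X_H=\frac1q\sum_{a=1}^qv_av_a^{\mathsf T}.$$

The matrix $X_H$ is positive semidefinite, with trace one and dimension $4M$. Consider its entry at $x$ in the first copy and $y$ in the second. This entry is at least $1/(4qM)$ if $H$ cuts $(x,y)$, and is zero otherwise. For a distribution $\mu$ on pair systems, let $X_\mu$ be the mean of $X_H$.

Learning proceeds in epochs. At the start of an epoch, consider all distributions on the pair systems that fit every earlier input. Choose one, $\mu$, that maximizes $\operatorname{Ent}X_\mu$. Call a pair of features *likely* if it is cut with $\mu$-probability greater than $p$.

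(i) *A small family of candidate templates.* Draw $t$ systems independently from $\mu$. The probability that some pair which is not likely is cut by $r$ or more of them is at most

$$(2M)^2\,2^t\,p^r=2^{-r}<1.$$

The learner can therefore fix systems $H^1,\dots,H^t$ for which this does not happen. Write $A_a^i$ and $B_a^i$ for the sets of $H^i$.

Let $Y_0$ consist of the features that lie in $\bigcup_aA^i_a$ for at least $gr$ indices $i$. For each set $J\subseteq\{1,\dots,t\}$ of size $gr$, and each map $a:J\to\{1,\dots,q\}$, let $Y_{J,a}$ consist of the features that lie in $B^i_{a(i)}$ for at least $r$ indices $i\in J$. These *candidates* number at most $(q+1)^t$.

Counting incidences and using (16) gives

$$t\sigma M\le t|Y_0|+2Mgr,\qquad gr\sigma M\le gr|Y_{J,a}|+2Mr.$$

Hence every candidate has at least $(\sigma-2/g)M\ge(\sigma-\delta)M$ features.

*Every feature set $E$ that contains no likely pair is disjoint from some candidate.* Indeed, suppose that $E$ meets $Y_0$ at $x$. Choose $J$ and $a$ so that $x\in A^i_{a(i)}$ for all $i\in J$. If $E$ also met $Y_{J,a}$ at $y$, then $(x,y)$ would be cut by at least $r$ of the chosen systems. It would therefore be likely, contrary to assumption.

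(ii) *Coding within an epoch.* Reserve one new node for each candidate. Keep a record of likely pairs, initially empty, and let $Z$ be the set of features that occur in recorded pairs.

When $I$ arrives, record likely pairs that lie outside $I\cup Z$, one at a time and updating $Z$, until none remains. There are then two cases.

If $|Z|\le\delta M$, the complement of $I\cup Z$ is disjoint from some candidate $Y$, by (i). Code $I$ by the node reserved for $Y$. Since $Z$ only grows, every input coded by that node so far contains the current set $Y\setminus Z$. This set has at least $(\sigma-2\delta)M=\rho M$ features, so (3) holds.

If $|Z|>\delta M$, give $I$ a node of its own and end the epoch.

An epoch thus uses at most $(q+1)^t+1$ nodes.

(iii) *The number of epochs.* Suppose that an epoch ends and another begins, with distributions $\mu$ and $\mu'$. The ending epoch recorded $\ell>\delta M/2$ pairs, no two of which share a feature.

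Let $\Gamma$ be the symmetric adjacency matrix of the matching that joins $x$ in the first copy to $y$ in the second, for each recorded pair $(x,y)$. Its operator norm is $1$. Every recorded pair is likely, so

$$\operatorname{tr}(\Gamma X_\mu)\ge\frac{2\ell p}{4qM}\ge\theta,\qquad\text{where }\theta=\frac{\delta p}{4q}.$$

Each recorded pair was absent from an input of the epoch. No system in the support of $\mu'$ cuts it, so $\operatorname{tr}(\Gamma X_{\mu'})=0$. Therefore

$$\|X_\mu-X_{\mu'}\|_1\ge\theta.$$

The distribution $(\mu+\mu')/2$ was available when $\mu$ was chosen. Maximality of $\mu$ and (17) now give

$$\operatorname{Ent}X_\mu-\operatorname{Ent}X_{\mu'}\ge\theta^2/4.$$

There are consequently at most $1+4\theta^{-2}\ln(4M)$ epochs. By (18), both this number and $(q+1)^t+1$ are at most $\exp(O(\sqrt{\ln M}))$. This proves the lemma. ∎

*Proof of Theorem* 5. If $k=2$, the single pair $(P_1,P_2)$ fits every input. Apply Lemma 1 with $q=1$ and $\sigma=1-\varepsilon>\rho$.

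Otherwise let $s=\sqrt{k-1}$. Since $1+s<\lambda$, there is an integer $m$ such that

$$\sigma:=1-\varepsilon-s\Big(1+\frac1m\Big)\varepsilon>\rho.$$

Take $q=2^{k-1}$. Run the network of Section 4, but replace the template at each anchor by a separate copy of the learner of Lemma 1.

A copy accepts $I$ if two conditions hold: $I$ passes its anchor test, and some pair system fits $I$ together with all the inputs that the copy has coded. The oldest accepting copy codes $I$. If none accepts, the founder $I$ receives a node of its own, and anchors are created by the Recruitment Rule.

We claim that a copy whose anchor contains a prototype $P$ accepts every input that passes its anchor test. By (7), every such input contains $P$ or one of the other prototypes $P_1,\dots,P_l$ that satisfy

$$|P\setminus P_i|\le(1+1/m)\varepsilon M.$$

Here $l\le k-1$. For $x\in P$, let $F(x)=\{i\le l:\ x\notin P_i\}$. For every $F\subseteq\{1,\dots,l\}$ with $|F|\le s$, put

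$$A_F=\{x\in P:\ F(x)=F\},\qquad B_F=P\cap\bigcap_{i\in F}P_i.$$

Each $B_F$ has at least $\sigma M$ features. Moreover,

$$\sum_{x\in P}|F(x)|\le s^2(1+1/m)\varepsilon M.$$

So at most $s(1+1/m)\varepsilon M$ features of $P$ have $|F(x)|>s$, and the union of the sets $A_F$ has at least $\sigma M$ features. After repeating pairs to make their number $q$, we obtain a pair system.

An input that contains $P$, or contains $P_i$ with $i\in F$, contains $B_F$. An input that contains $P_i$ with $i\notin F$ contains $A_F$. The system therefore fits every input that passes the anchor test, which proves the claim.

The claim replaces step (i) in the proof of Theorem 2, the only step that used (6). Steps (ii) and (iii) of that proof give at most $km$ founders and $(ek)^m$ anchors. By the acceptance rule, Lemma 1 applies to the inputs coded by each copy. Thus (3) holds, and the total number of nodes is at most

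$$km+(ek)^m\exp\big(C'\sqrt{\ln M}\big).\qquad∎$$

Theorems 2, 3, and 5 combine to give the main result.

**COROLLARY 1 (Vigilance threshold).** *Fix $k\ge2$, $0<\rho<1$, and $0<\varepsilon\le1-\rho$.*

(a) *If $k\varepsilon<1-\rho$, then $N(M)\le(ek)^{\lceil(k-1)/(\lambda-k)\rceil}$ for all $M$. If $(2k-1)\varepsilon\le1-\rho$, then $N(M)\le k$.*

(b) *If $k\varepsilon>1-\rho$, then $N(M)\ge\exp(c\sqrt{\ln M/\ln\ln M})$ for some $c>0$ and large $M$.*

(c) *If $k=2$ and $\varepsilon<1-\rho<2\varepsilon$, or if $k\ge3$ and $(1+\sqrt{k-1})\varepsilon<1-\rho<k\varepsilon$, then*

$$N(M)=\exp\big((\ln M)^{1/2+o(1)}\big).$$

*Proof.* Part (a) is Theorem 2 with $K=k$. Part (b) is Theorem 3 with $S=1$. Part (c) follows from (b) and Theorem 5. ∎

## 8. CONCLUDING REMARKS: WHEN A STABLE CODE CAN BE COMPACT

Vigilance is usually regarded as setting the coarseness of categories. The results above show that it also determines how many overlapping prototypes a stable learner can handle with a code of bounded size.

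For example, let $\rho=0.9$ and $\varepsilon=0.012$. Up to four prototypes can be coded with one node each. Up to eight can be coded with a number of nodes that does not depend on $M$. With nine, every deterministic stable learner can be forced to use more nodes than any fixed power of $\ln M$, although nine nodes would suffice in hindsight.

The lower bounds concern worst-case lists. They also depend on the defining feature of ART categories, that a template is contained in the inputs it codes. They do not apply to categories whose members need only lie near an average pattern.

Several questions are not settled here. The boundary case $k=\lambda$ is open. When $k>\lambda$ and Theorem 5 does not apply, the best upper bound we know is $O(kM^2)$. Where Theorem 5 does apply, a factor $\sqrt{\ln\ln M}$ separates the exponents of the two bounds. Finally, we have located the threshold for randomized learners but have not determined their rate of proliferation beyond it.

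## REFERENCES

1. G. A. Carpenter and S. Grossberg, A massively parallel architecture for a self-organizing neural pattern recognition machine, *Comput. Vision Graphics Image Process.* **37**, 1987, 54–115.
2. M. Georgiopoulos, G. L. Heileman, and J. Huang, Convergence properties of learning in ART1, *Neural Comput.* **2**, 1990, 502–509.
3. M. Georgiopoulos, G. L. Heileman, and J. Huang, The N-N-N conjecture in ART1, *Neural Networks* **5**, 1992, 745–753.
4. B. Moore, ART 1 and pattern clustering, in *Proceedings of the 1988 Connectionist Models Summer School*, Morgan Kaufmann, 1989, pp. 174–185.
5. G. A. Carpenter, S. Grossberg, and D. B. Rosen, Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system, *Neural Networks* **4**, 1991, 759–771.
6. J. R. Williamson, Gaussian ARTMAP: A neural network for fast incremental learning of noisy multidimensional maps, *Neural Networks* **9**, 1996, 881–897.
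7. L. E. Brito da Silva, I. Elnabarawy, and D. C. Wunsch II, A survey of adaptive resonance theory neural network models for engineering applications, *Neural Networks* **120**, 2019, 167–203.
8. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, The online set cover problem, *SIAM J. Comput.* **39**, 2009, 361–370.
9. A. Dumitrescu and C. D. Tóth, Online unit clustering and unit covering in higher dimensions, arXiv:1708.02662.
10. M. Ackerman and S. Dasgupta, Incremental clustering: The case for extra clusters, in *Advances in Neural Information Processing Systems* 27, 2014.
11. M. Henzinger, S. Neumann, H. Räcke, and S. Schmid, Tight bounds for online graph partitioning, in *Proceedings of SODA*, 2021; arXiv:2011.01017.
12. J. Knoblauch, H. Husain, and T. Diethe, Optimal continual learning has perfect memory and is NP-hard, in *Proceedings of ICML*, 2020.
13. X. Chen, C. Papadimitriou, and B. Peng, Memory bounds for continual learning, in *Proceedings of FOCS*, 2022.
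14. J. A. Hartigan, *Clustering Algorithms*, Wiley, New York, 1975.
15. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, Monotonicity testing over general poset domains, in *Proceedings of STOC*, 2002, pp. 474–483.
16. J. Fox and B. Sudakov, Dependent random choice, *Random Structures Algorithms* **38**, 2011, 68–99.
17. R. Khandekar, S. Khot, L. Orecchia, and N. K. Vishnoi, On a cut-matching game for the sparsest cut problem, Technical Report UCB/EECS-2007-177, 2007.
18. S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs, *J. ACM* **63**, 2016, Article 12.
19. B. Maurey, Some deviation inequalities, *Geom. Funct. Anal.* **1**, 1991, 188–197; arXiv:math/9201216.
20. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 1963, 13–30.
21. J. Watrous, *The Theory of Quantum Information*, Cambridge Univ. Press, Cambridge, 2018.
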